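\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\setcopyright{none}

\begin{document}

\title{The Linkage Lifetime of Generalization: Near-Optimal Composition for I.I.D.\ Records via Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many anonymized datasets can be linked before a Bayesian adversary learns about the sensitive attribute of a user common to them. Records are i.i.d., and the adversary knows their distribution and all quasi-identifiers. Anonymization is by truthful generalization into classes of diameter at most $r$, which may overlap. For every metric on the quasi-identifiers and every distribution, we determine the best achievable number of linkages, taken as a harmonic mean over users, up to a logarithmic factor and an absolute constant factor in $r$. It is $1/\Phi(r)$, where $\Phi(r)$ is the expected value, per record, of a convex transport program. The upper bound holds for all mechanisms. The matching mechanism, which uses the distribution, also obeys a composition theorem for datasets with any fixed pattern of common users: if each user lies in at most $t$ of them, the average leakage per user is $O(t\Phi\ln(4/\Phi))$. Finally, we evaluate $\Phi$ for $N$ records whose density on $[0,1]^d$ is bounded above and below. With $k=Nr^d$, a sample-independent partition survives $O(k)$ linkages. The optimum, until it is limited by $N$, is $k^2$ up to logarithms for $d=1$, $\exp(\Theta(k^{2/3}))$ for $d=2$, and $\exp(\Theta(k))$ for $d\geq 3$.
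\end{abstract}

\maketitle

\section{Introduction}
Generalization is among the oldest ways of publishing microdata. Each user's quasi-identifier is replaced by a set that contains it, and the sensitive attribute is left intact, so that every published row is true. Criteria such as $k$-anonymity \cite{sweeney} and $\ell$-diversity \cite{ldiv} say how coarse the sets should be. Their best-known weakness is linkage. Ganta, Kasiviswanathan, and Smith \cite{ganta} showed that a user who appears in several independently anonymized datasets can often be exposed by intersecting the lists of sensitive values in the user's classes.

Rameshwar and Tandon \cite{rt} gave a composition theorem against this attack for i.i.d.\ records. A central agency that knows the distribution broadcasts a partition of the quasi-identifiers. Each release is then $\ell$-diverse with probability at least $1-\delta$, and the intersection of $t$ releases is $\ell$-diverse with probability at least $1-t\delta$.

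An adversary can do more than intersect, however. Suppose that a patient visits $t$ hospitals and is placed each time in a class with about $k$ strangers. The patient raises the count of one disease by $1$ in every release, while the strangers contribute fluctuations of order $\sqrt{k}$. Adding up the counts reveals the disease once $t$ is of order $k$, as in the statistical disclosure attack of Danezis \cite{danezis}. This happens even though $\delta$ may be exponentially small in $k$. So the question behind \cite{rt} remains: at a given resolution, how many linkages can generalization survive when the adversary may use any test, and which mechanism survives the longest?

In this work, we answer this question for i.i.d.\ records, up to a logarithmic factor and a constant factor in the resolution. Let $T^\star(r)$ be the best \emph{lifetime} of a mechanism whose classes have diameter at most $r$. The lifetime is the harmonic mean, over users, of the number of releases needed to tell the user's attribute from an alternative one. We define a quantity $\Phi(r)$, which measures how close the data can be brought to the adversary's prior by moving fractions of records over distances at most $r$. For every metric space, distribution, and dataset size, we prove that
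\[
T^\star(r)\leq \frac{4}{\Phi(r)},\qquad
T^\star(112r)\geq \frac{c}{\Phi(r)\ln(4/\Phi(r))},
\]
where $c>0$ is an absolute constant (Theorem \ref{thm:main}).

The second inequality comes from a composition theorem that covers much more than one common user (Theorem \ref{thm:comp}). If \emph{any} mechanism has lifetime $T\geq2$, then ours, with classes $112$ times as wide, leaks $O(t\ln T/T)$ per user on average whenever each user lies in at most $t$ datasets. The datasets may have any fixed pattern of common users, and the adversary may already know any fixed set of records. The logarithm in this theorem is necessary.

For numerical quasi-identifiers with a density bounded above and below, the answer depends on the dimension (Theorem \ref{thm:cube}). If a cube of side $r$ holds about $k$ records and the dataset is large, the best lifetime is about $k^2$ on a line, $\exp(\Theta(k^{2/3}))$ in the plane, and $\exp(\Theta(k))$ in higher dimensions. For Lipschitz conditional distributions, the last two rates need no central agency.

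Our model differs from that of \cite{rt} in three ways. We measure utility by the diameter of the classes rather than by their number. We let classes overlap, as in \cite{gionis,gkountouna}; Proposition \ref{prop:disjoint} shows that exponential lifetimes can be impossible otherwise. We also let the adversary know all quasi-identifiers (see Remark \ref{rem:weak}). Our guarantees concern sensitive attributes and not membership, are averages over users, and rely on independence. They do not imply differential privacy (DP).

Earlier defences against repeated publication add counterfeit records \cite{xiao}, or sample and suppress records so as to obtain DP \cite{li}. Privacy that relies on the randomness of the data has been composed by refreshing or subsampling the data \cite{bhaskar,breutigam}. Bai et al.\ \cite{bai} show that such privacy can collapse after two releases, and that linear composition of Pufferfish privacy forces DP-style constraints. For DP itself, the tradeoff with accuracy on metric spaces is studied in \cite{bsv}. Closest to our formulation is the information-theoretic work on leakage under a distortion constraint. It gives a general convex program \cite{calmon}, whose size here would be exponential in the number of records, and a solution for binary types under maximal $\alpha$-leakage \cite{liao}. Releases that are independent of each single record are studied in \cite{rassouli}, and the low cost of describing unordered data in \cite{varshney}. We know of no earlier characterization of the linkage-robustness of generalization for general distributions and metrics.

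Section \ref{sec:prelim} sets up the problem, and Section \ref{sec:lower} bounds the lifetime of every mechanism. Section \ref{sec:mech} gives our mechanism and its composition theorem. Section \ref{sec:cube} treats numerical quasi-identifiers, and Section \ref{sec:concl} lists open questions.

\section{Notation and Preliminaries}
\label{sec:prelim}
\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, and $|\alpha|$ for the total mass of a measure $\alpha$. Entropy $H$, mutual information $I$, and divergence $\KL$ are in nats. The squared Hellinger distance is
\[
h(\alpha,\beta):=\sum_x\big(\sqrt{\alpha(x)}-\sqrt{\beta(x)}\big)^2,
\]
with an integral in place of the sum for general measures. It is jointly convex, and $\sqrt h$ is a metric. For probability measures, $h\leq2$ and $h\leq\KL\leq\chi^2$. For measures of mass $N$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cs}
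\|\alpha-\beta\|_1\leq2\sqrt{N h(\alpha,\beta)}.
\end{equation}

\subsection{Generalization and Transport: Formal Definitions}
Quasi-identifiers lie in a complete separable metric space $(\cQ,\rho)$, which may be finite. Sensitive attributes lie in a finite set $\cS$. A dataset consists of $N$ records $(q_i,s_i)$ drawn i.i.d.\ from $P=P_QP_{S|Q}$. We call $\bq=(q_1,\ldots,q_N)$ its \emph{roll}, and write $\bs=(s_1,\ldots,s_N)$.

\begin{definition}[Generalization]
A generalization of \emph{width} $r$ of a dataset is a finite list of classes $\overline q\subseteq\cQ$ of diameter at most $r$, with counts $n^{(\overline q)}(s)$ for $s\in\cS$. The counts must arise from some assignment of every record to one class that contains its quasi-identifier. A \emph{mechanism of width $r$} is a randomized map that returns such a generalization on every dataset.
\end{definition}

Thus no record is added, dropped, or falsified. Whatever the dataset, a client can compute to within $r$ the empirical mean of any function of $(q,s)$ that is $1$-Lipschitz in $q$.

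Fix the roll, and let $\cX:=[N]\times\cS$. The distance between $(i,s)$ and $(j,s')$ is $\rho(q_i,q_j)$ if $s=s'$, and is infinite otherwise. For $A\subseteq\cX$, let $A^R$ be the set of points at distance at most $R$ from $A$.

A \emph{table} is a nonnegative measure $\nu$ on $\cX$ whose rows $\nu_i:=\nu(i,\cdot)$ are probability distributions. The \emph{data table} $\mu$ has the point mass at $s_i$ as its $i$th row. The \emph{prior table} $\pi$ has rows $\pi_i=P(\cdot|q_i)$. A \emph{sample from} a table $\sigma$ is a random $0/1$ table with independent rows and mean $\sigma$. Given the roll, $\mu$ is a sample from $\pi$.

A \emph{plan of range $R$} between measures $\alpha,\beta$ on $\cX$ is a measure $\gamma$ on pairs of points at distance at most $R$, whose marginals are at most $\alpha$ and $\beta$. Its unmatched mass is $|\alpha|+|\beta|-2|\gamma|$. Let $U_R(\alpha,\beta)$ be the least unmatched mass of such a plan, and write $\alpha\sim_R\beta$ if it is zero. We use three standard facts.
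\begin{itemize}
\item[(T1)] Gluing two plans gives
\[U_{R+R'}(\alpha,\alpha'')\leq U_R(\alpha,\alpha')+U_{R'}(\alpha',\alpha'').\]
\item[(T2)] If $|\alpha|=|\beta|$, the max-flow min-cut theorem gives
\[U_R(\alpha,\beta)=2\max_{A\subseteq\cX}\big(\alpha(A)-\beta(A^R)\big).\]
\item[(T3)] For integer-valued measures, $U_R$ is attained by a matching of unit atoms.
\end{itemize}

\begin{definition}[Transport functional]
\label{def:phi}
For $r>0$ and a table $\alpha$, let
\[
F(\alpha):=\min\{h(\nu,\pi):\ \nu\text{ is a table and }\nu\sim_r\alpha\}.
\]
Let $D$ be the expectation of $F$ at a sample from $\pi$, with the roll fixed. We define $\Phi(r):=\E[D]/N=\E[F(\mu)]/N\in[0,2]$.
\end{definition}

Taking the plan as the variable makes $F(\alpha)$ a convex program with at most $N^2|\cS|$ variables. Since plans can be averaged, $F$ is a convex function of $\alpha$.

\subsection{Problem Formulation}
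\begin{assumption}
The adversary knows $P$, the mechanism, which users belong to each dataset, and their quasi-identifiers. Different runs of the mechanism use independent randomness.
\end{assumption}

The \emph{leakage} of a mechanism with output $Y$ is
\[
\lambda:=\frac1N\,\E\, h\big(\E[\mu\,|\,\bq,Y],\ \pi\big),
\]
the mean distance between the posterior and the prior of a user.

Now let one user, with record $(q,s)$, occupy a uniformly random position in each of $t$ datasets whose other records are all independent. One dataset shows the adversary its roll, the user's position, and the release. Let $W_{q,s}$ be the law of this view, so that the linked view has law $W_{q,s}^{\otimes t}$. Let $\tau(q,s,s')$ be the least $t$ for which $W_{q,s}^{\otimes t}$ and $W_{q,s'}^{\otimes t}$ are at total variation distance at least $1/2$, and $\infty$ if there is none.

\begin{definition}[Lifetime]
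Let $Q\sim P_Q$, and let $S,S'$ be independent draws from $P(\cdot|Q)$. The lifetime of the mechanism is
\[
T:=1\big/\,\E[1/\tau(Q,S,S')].
\]
Let $T^\star(r)$ be the supremum of $T$ over mechanisms of width $r$.
\end{definition}

Note that $\Pr[\tau\leq t]\leq t/T$ for every $t$, while $\tau\leq T$ with positive probability. Our goal is to determine $T^\star$.

\section{Unavoidable Degradation Upon Linkage}
\label{sec:lower}
The following bound allows the classes to overlap and to depend on the data in any way.

\begin{proposition}
\label{prop:lower}
Every mechanism of width $r$ has $\lambda\geq\Phi(r)$ and $T\leq4/\Phi(r)$.
\end{proposition}

We first relate lifetime to leakage by the usual Hellinger bounds for hypothesis testing.

\begin{lemma}
\label{lem:life}
Every mechanism satisfies $\lambda/4\leq1/T\leq16\lambda$.
\end{lemma}
\begin{proof}
Let $\eta:=h(W_{q,s},W_{q,s'})$. The Hellinger affinity of the $t$-fold products is $(1-\eta/2)^t$. Their total variation distance therefore lies between $1-e^{-t\eta/2}$ and $\sqrt{t\eta}$. Since $\eta\leq2$, it follows that $\eta/4\leq1/\tau\leq4\eta$.

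Let $W_q:=\sum_sP(s|q)W_{q,s}$. By Bayes' rule, $dW_{q,s}/dW_q$ is the ratio of the posterior probability of $s$ to its prior probability. Hence $\E\,h(W_{Q,S},W_Q)=\lambda$. Convexity now gives $\lambda\leq\E\eta$, and the triangle inequality for $\sqrt h$ gives $\E\eta\leq4\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Suppose that two data tables $\mu,\mu'$ on the same roll are compatible with the release $Y$. Pair off their records that have the same class and the same sensitive value. This shows that $\mu'\sim_r\mu$. Averaging these plans over the posterior law of $\mu'$ gives $\E[\mu\,|\,\bq,Y]\sim_r\mu$. The posterior table is thus feasible in the definition of $F(\mu)$, and so $\lambda\geq\Phi(r)$. Now apply Lemma \ref{lem:life}.
\end{proof}

\begin{remark}
\label{rem:weak}
In \cite{rt}, the adversary knows only the target's quasi-identifier. If $Q$ and $S$ are independent, this adversary already forces $T\leq4/\Phi(2r)$. Indeed, let $\alpha$ be the law of a uniformly chosen record given $Y$ alone. For the actual dataset, the same pairing couples a uniform index $u\in[N]$ with $(Q',S')\sim\alpha$ so that $s_u=S'$ and $\rho(q_u,Q')\leq r$. Define a table by $\nu_i:=\E[\alpha(\cdot|Q')\,|\,u=i]$. Using the coupling twice shows that $\nu\sim_{2r}\mu$, and convexity gives $h(\nu,\pi)/N\leq\E\,h(\alpha(\cdot|Q'),P_S)$. The mean of the right side is the leakage to this adversary, and the proof of Lemma \ref{lem:life} applies unchanged to its view.
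\end{remark}

\section{Linkage-Robustness via Transport}
\label{sec:mech}
We now show that Proposition \ref{prop:lower} is nearly tight on every instance. As in \cite{rt}, we first assume that a central agency supplies $P_{S|Q}$. It also supplies a number $\phi\in(0,2]$ with $\phi\geq\Phi(r)$.

\subsection{A Mechanism with Near-Optimal Leakage}
Publishing the minimizer in Definition \ref{def:phi} would not suffice. It is fractional, and although it is close to $\pi$, its exact entries may reveal much about the data. We instead describe it through a sample from a slightly tilted prior, which carries $O(F(\mu))$ nats. The key point is that the sampling error, once halved, is no harder to transport than the fluctuation of a fresh dataset. The error can therefore be described in the same way, and so on, with geometrically decreasing weights.

Repeatedly transmitting the previous round's noise is the idea of the Schalkwijk--Kailath feedback code \cite{sk}. The use of tilts to turn a typical-case bound into a short description is modelled on the proof of the dual Sudakov inequality \cite{lt}.

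The mechanism needs two subroutines. The first extracts a bounded tilt from a table. We use the convention $0/0=0$.

\begin{lemma}
\label{lem:trunc}
From a table $\nu$ one can compute $e:\cX\to\mathbb R$ with zero row sums and $|e|\leq\pi/5$ entrywise, such that, for all $A\subseteq\cX$,
\[
\sum_x\frac{e(x)^2}{\pi(x)}\leq4.2\,h(\nu,\pi),\qquad
|(\nu-\pi-e)(A)|\leq42\,h(\nu,\pi).
\]
\end{lemma}
\begin{proof}
Let $g:=\nu-\pi$. Let $g'$ equal $g$ where $|g|\leq\pi/10$, and $0$ elsewhere. Let $a_i$ be the $i$th row sum of $g'$, and set $e(i,\cdot):=g'(i,\cdot)-a_i\pi_i$. Then $e$ has zero row sums, and $|a_i|\leq1/10$ gives $|e|\leq\pi/5$.

Write $h_x:=(\sqrt{\nu(x)}-\sqrt{\pi(x)})^2$. At each point $x$,
\[
g^2=h_x(\sqrt\nu+\sqrt\pi)^2\leq h_x(4\pi+2|g|).
\]
So $g^2\leq4.2\,\pi h_x$ where $|g|\leq\pi/10$, and $|g|\leq42h_x$ elsewhere. The first claim follows, because $\sum e^2/\pi=\sum g'^2/\pi-\sum_ia_i^2$. Since $g$ has zero row sums, $\sum_i|a_i|\leq\|g-g'\|_1$. Hence $\|g-e\|_1\leq84\,h(\nu,\pi)$. The second claim follows, because $g-e$ sums to zero.
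\end{proof}

The second subroutine rounds a measure to an integer one \emph{without looking at the data}. Rounding along a path in the cube of a graph is a technique from capacitated clustering; see \cite{cygan}.

\begin{lemma}
\label{lem:round}
From a measure $\alpha$ on $\cX$ and $R>0$, one can compute in polynomial time an integer measure $y$ with $|y|\leq2|\alpha|$ such that every integer measure $\mu$ satisfies
\[
U_{28R}(\mu,y)\leq4\,U_R(\mu,\alpha).
\]
\end{lemma}
\begin{proof}
Call $x$ \emph{heavy} if $\alpha(\{x\}^R)\geq1/2$. Let $V$ be a maximal set of heavy points with pairwise distances greater than $2R$. Move the mass of each point of $V^{3R}$ to a nearest point of $V$, and discard all other mass. The resulting measure $w$ has $w(v)\geq1/2$ for all $v\in V$.

Join two points of $V$ if their distance is at most $8R$. The vertices of a connected graph can be listed, in polynomial time, so that consecutive ones are at graph distance at most $3$ \cite{sekanina}. List each component $\Gamma$ in this way, and lay intervals of lengths $w(v)$ end to end on $[0,w(\Gamma)]$. Let $n_\Gamma$ be an integer nearest to $w(\Gamma)$. For each $j\in[n_\Gamma]$, put an atom of $y$ at a vertex whose interval contains $j-1/2$. Since $n_\Gamma\leq2w(\Gamma)$, we have $|y|\leq2|\alpha|$. All the mass in $[j-1,j]$ belongs to the chosen vertex or to its neighbours in the list, so
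\begin{equation}
\label{eq:round}
U_{24R}(w,y)\leq\sum_\Gamma|w(\Gamma)-n_\Gamma|.
\end{equation}

Now fix $\mu$ and an optimal plan between $\mu$ and $\alpha$, with unmatched mass $U$. An atom of $\mu$ at a non-heavy point is more than half unmatched. There are thus at most $2U$ such atoms, and deleting them does not increase the total unmatched mass. Let $\mu'$ be the remainder. Its atoms are within $2R$ of $V$, so they are matched only into $V^{3R}$. This yields a plan of range $4R$ between $\mu'$ and $w$, with unmatched mass at most $U$.

For each atom of $\mu'$, the points of $V$ within $4R$ of it form a nonempty subset of one component. Let $m_\Gamma$ count the atoms attached to $\Gamma$ in this way. Then $\sum_\Gamma|w(\Gamma)-m_\Gamma|\leq U$. Since $m_\Gamma$ is an integer, the right side of \eqref{eq:round} is also at most $U$. Applying (T1) along $\mu,\mu',w,y$ gives $U_{28R}(\mu,y)\leq2U+U+U$.
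\end{proof}

\begin{algorithm}[t]
\caption{Generalization by repeated tilting}
\label{alg:mech}
\begin{algorithmic}[1]
\Procedure{Transport-Generalize}{$\bq,\mu,\pi,r,\phi$}
\State Set $b\gets2/5$, $J\gets\lceil\log_2(4/\phi)\rceil$, and $\mu^0\gets\mu$.
\For{$j=0,\ldots,J-1$}
\State Find a table $\nu^j\sim_r\mu^j$ that attains $F(\mu^j)$.
\State Obtain $e^j$ from $\nu^j$ by Lemma \ref{lem:trunc}.
\State Set $\sigma^j\gets\pi+5e^j$ if $j=0$, and $\sigma^j\gets\pi-5e^j$ otherwise.
\State Draw a sample $Z^j$ from $\sigma^j$.
\State Set $\mu^{j+1}\gets\pi+\frac12(Z^j-\sigma^j)$.
\EndFor
\State Set $\widehat\mu\gets\pi+\frac15\sum_{j=0}^{J-1}b^j(Z^j-\pi)$.
\State Round $\widehat\mu$ to $y$ by Lemma \ref{lem:round}, with $R=2r$.
\State Find a maximum matching of range $56r$ between $\mu$ and $y$. Let $E$ be the unmatched users, and $E'$ the unmatched atoms of $y$.
\State Form $y^\star$ from $y$ by deleting $E'$ and adding $(i,s_i)$ for $i\in E$.
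\State For each atom $(i,s)$ of $y^\star$, in sorted order, publish $s$ with the ball of radius $56r$ around $q_i$ as its class.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The mechanism is Algorithm \ref{alg:mech}. Superscripts on $\mu,\nu,e,\sigma,Z$ index the rounds, while $b^j$ is a power. Since $0\leq\sigma^j\leq2\pi$, both $\sigma^j$ and $\mu^{j+1}$ are tables. So is $\widehat\mu$, which is a convex combination of tables. By construction $y^\star\sim_{56r}\mu$, so the mechanism has width $112r$ on \emph{every} input. Its main computational cost is $J$ convex programs and one bipartite matching.

The next lemma bounds the two ways in which the output depends on the data. Write $Z=(Z^0,\ldots,Z^{J-1})$.

\begin{lemma}
\label{lem:key}
Fix the roll, a table $\pi$, and any data table $\mu$. Let $\mathbb P_\mu$ be the law of $Z$, and $\mathbb P_0$ the law of $J$ independent samples from $\pi$. Then
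\begin{align*}
\KL(\mathbb P_\mu\|\mathbb P_0)&\leq105\,J\,(F(\mu)+D),\\
\E\big[|E|+|E'|\big]&\leq336\,(F(\mu)+D)+8b^JN.
\end{align*}
\end{lemma}
\begin{proof}
Write $F_j:=F(\mu^j)$. We first claim that
\begin{equation}
\label{eq:compare}
\E[F_{j+1}\,|\,Z^0,\ldots,Z^{j-1}]\leq D\qquad(j\geq0).
\end{equation}
The conditioning fixes $\sigma^j$. Let $Z'$ be an independent sample from the table $2\pi-\sigma^j$. Form $X$ by taking each row from $Z^j$ or from $Z'$ according to an independent fair coin. Then $X$ is a sample from $\pi$, and
\[
\E[X\,|\,Z^j]=\tfrac12Z^j+\tfrac12(2\pi-\sigma^j)=\mu^{j+1}.
\]
Since $F$ is convex, Jensen's inequality gives \eqref{eq:compare}.

Given the earlier rounds, the divergence of the law of $Z^j$ from that of a sample from $\pi$ is at most $25\sum_xe^j(x)^2/\pi(x)\leq105F_j$. The chain rule and \eqref{eq:compare} prove the first bound.

For the second bound, substitute $Z^j-\pi=2(\mu^{j+1}-\pi)+(\sigma^j-\pi)$ into the definition of $\widehat\mu$. This gives
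\[
\widehat\mu=\pi+e^0+\sum_{j=1}^{J-1}b^j(\mu^j-\pi-e^j)+b^J(\mu^J-\pi).
\]
Fix $A\subseteq\cX$. By (T2) and Lemma \ref{lem:trunc},
\[
\mu^j(A)\leq\nu^j(A^r)\leq(\pi+e^j)(A^r)+42F_j,
\]
and therefore
\[
(\mu^j-\pi-e^j)(A)\leq\tfrac65\,\pi(A^r\setminus A)+42F_j.
\]
Now $\frac65\sum_{j\geq1}b^j=\frac45$, and $\frac45\pi\leq\pi+e^0$. Hence, with $\Delta:=42\sum_{j=0}^{J-1}b^jF_j+b^JN$,
\begin{align*}
\widehat\mu(A)&\leq(\pi+e^0)(A^r)+\Delta-42F_0\\
&\leq\nu^0(A^r)+\Delta\ \leq\ \mu(A^{2r})+\Delta.
\end{align*}
By (T2), $U_{2r}(\mu,\widehat\mu)\leq2\Delta$. By Lemma \ref{lem:round} and (T3), $|E|+|E'|\leq8\Delta$. Taking expectations and using \eqref{eq:compare} completes the proof.
\end{proof}

\subsection{Degradation of the Mechanism Upon Linkage}
We can now prove the composition theorem. It allows any pattern of common users, including repeated publication of one dataset.

\begin{theorem}[Composition]
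\label{thm:comp}
Consider $n$ users with i.i.d.\ records from $P$, and $m$ datasets given by arbitrary fixed $N$-element subsets of $[n]$. Let each be anonymized by Algorithm \ref{alg:mech}, with $\phi\in(0,2]$ and $\phi\geq\Phi(r)$. Fix $B\subseteq[n]$, and let $\nu_i$ be the posterior law of $s_i$ given all quasi-identifiers, all $m$ releases, and the sensitive attributes of the users in $B$. Then
\[
\sum_{i\notin B}\E\,h\big(\nu_i,P(\cdot|q_i)\big)\leq mN\delta,
\qquad \delta:=C\phi\ln\frac4\phi,
\]
where $C$ is an absolute constant. In particular, if each user lies in at most $t$ datasets, the sum is at most $n\,t\delta$.
\end{theorem}
\begin{proof}
First consider one dataset, and call $\Xi:=(Z,E,E')$ its \emph{transcript}. Number the at most $2N$ atoms of $y$ in an order determined by $\bq$ and $Z$. Then $(E,E')$ is a subset of a fixed set of size $3N$. By Lemma \ref{lem:key} and $b^J\leq\phi$, its expected size is $\overline u=O(N\phi)$. Bound its entropy by its cross-entropy against independent Bernoulli$(\phi/4)$ bits:
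\[
H(E,E')\leq\overline u\ln\frac4\phi+3N\ln\frac1{1-\phi/4}
=O\Big(N\phi\ln\frac4\phi\Big).
\]
Lemma \ref{lem:key} also gives $I(\bs;Z|\bq)\leq\E\,\KL(\mathbb P_\mu\|\mathbb P_0)\leq210JN\phi$. So, for a suitable $C$,
\begin{equation}
\label{eq:one}
I(\bs;\Xi\,|\,\bq)+2\,\E|E|\leq N\delta.
\end{equation}

Now let $\bq,\bs$ refer to the whole population, and let $\pi_i:=P(\cdot|q_i)$. Let $\boldsymbol\Xi=(\Xi_1,\ldots,\Xi_m)$ be the transcripts, and let $E_\cup\subseteq[n]$ be the union of their sets of unmatched users. All releases are functions of $(\bq,\boldsymbol\Xi,\bs_{E_\cup})$. Let $\nu_i'$ be the posterior law of $s_i$ given these variables and $\bs_B$. By convexity, $\E\,h(\nu_i,\pi_i)\leq\E\,h(\nu'_i,\pi_i)$.

Condition on $(\bq,\bs_B,\boldsymbol\Xi)$, which fixes $E_\cup$. Let $\Pi$ be the conditional law of $(s_i)_{i\notin B}$. Apply the chain rule with the coordinates in $E_\cup$ first, and then the superadditivity of divergence from a product measure. This gives
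\[
\KL\Big(\Pi\,\Big\|\bigotimes_{i\notin B}\pi_i\Big)\geq
\E_\Pi\sum_{i\notin B\cup E_\cup}\KL(\nu'_i\|\pi_i).
\]
The mean of the left side is
\[
I(\bs;\boldsymbol\Xi\,|\,\bq,\bs_B)\leq I(\bs;\boldsymbol\Xi\,|\,\bq)\leq\sum_{j=1}^mI(\bs;\Xi_j\,|\,\bq),
\]
where the last step holds because the transcripts are independent given $(\bq,\bs)$. Each term of this sum involves only the records of one dataset. Finally, use $h\leq\KL$ for users outside $E_\cup$, use $h\leq2$ for users in $E_\cup$, and add \eqref{eq:one} over the $m$ datasets. The last claim follows from $mN\leq nt$.
\end{proof}

Together with Section \ref{sec:lower}, this gives our characterization.

\begin{theorem}[Optimal lifetime]
\label{thm:main}
There is an absolute constant $c>0$ such that, for all $(\cQ,\rho)$, $\cS$, $P$, $N$, and $r>0$,
\[
T^\star(r)\leq\frac4{\Phi(r)},\qquad
T^\star(112r)\geq\frac{c}{\Phi(r)\ln(4/\Phi(r))}.
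\]
Both right sides are read as $\infty$ if $\Phi(r)=0$. Moreover, if some mechanism of width $r$ has lifetime at least $T\in[2,\infty)$, then Theorem \ref{thm:comp} holds with $\phi=4/T$ and $\delta=O(\ln T/T)$.
\end{theorem}
\begin{proof}
The first and last claims follow from Proposition \ref{prop:lower}. For the second, take $m=1$, $n=N$, and $B=\emptyset$ in Theorem \ref{thm:comp}. Then $\lambda\leq\delta$, so the lifetime is at least $1/(16\delta)$ by Lemma \ref{lem:life}. Take $\phi=\Phi(r)$, or let $\phi\to0$ if $\Phi(r)=0$.
\end{proof}

We also obtain a Bayesian counterpart of the $(\ell,t\delta)$-diversity guarantee of \cite{rt}.

\begin{corollary}
In Theorem \ref{thm:comp}, suppose that $B=\emptyset$, that each user lies in at most $t$ datasets, and that $P(s|q)\leq1/(2\ell)$ for all $q,s$. Then, with probability at least $1-12\ell t\delta$, a uniformly random user has no sensitive value of posterior probability above $1/\ell$.
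\end{corollary}
\begin{proof}
Such a value forces $h(\nu_i,\pi_i)\geq(1-2^{-1/2})^2/\ell>1/(12\ell)$. Apply Markov's inequality.
\end{proof}

\begin{remark}
No mechanism avoids the logarithm in Theorem \ref{thm:comp}. Let $\cQ$ be one point and let $S$ be a fair bit. Setting every row of $\nu$ to the empirical distribution, and using $h\leq\chi^2$, gives $\Phi\leq1/N$. Any generalization reveals the number of ones. By Erd\H{o}s and R\'enyi \cite{er}, there are $m=O(N/\ln N)$ subsets of $[N]$ whose numbers of ones determine any vector in $\{0,1\}^N$. Pad each subset to size $N$ with further users, who form $B$. The sum in the theorem is then $(2-\sqrt2)N$, which forces $\delta=\Omega(\ln N/N)$. Nor can the sum be replaced by a bound for each user, since any release exposes a user whose companions all lie in $B$.
\end{remark}

\begin{remark}
Syntactic criteria can be imposed as well. Suppose that the dataset has a generalization of width $r$ whose classes satisfy some condition on their counts, such as $k$-anonymity, $\ell$-diversity, or entropy $\ell$-diversity. Since $y^\star\sim_{56r}\mu$, the atoms of $y^\star$ can be divided into groups that satisfy the condition and have diameter at most $113r$ in $\cQ$. Whenever such a grouping exists, the owner may choose one using only $\bq$ and $y^\star$, and publish the $56r$-neighbourhoods of the groups. The width is then $225r$, and the proof of Theorem \ref{thm:comp} is unchanged.
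\end{remark}

\subsection{Dispensing with the Central Agency}
\label{sec:noca}
It is asked in \cite{rt} whether the agency can be removed. Suppose that the owners have only a list $P^1,\ldots,P^M$ of candidates for $P_{S|Q}$, none of which need be correct. Let $\pi^\theta,F^\theta,D^\theta,\Phi^\theta$ be the quantities defined by $P_QP^\theta$. Each owner picks the index $\widehat\theta$ that minimizes $F^\theta(\mu)+D^\theta$ on its own data, and runs Algorithm \ref{alg:mech} with $\pi^{\widehat\theta}$. This needs no communication and no knowledge of $P_Q$, although we do not claim that the search is efficient.

\begin{proposition}
\label{prop:noca}
The conclusion of Theorem \ref{thm:comp} holds for this mechanism, with a larger absolute constant, if $\phi\in(0,2]$ and some $\theta$ satisfies
\[
\Phi(r)+\Phi^\theta(r)+\E\,h\big(P(\cdot|Q),P^\theta(\cdot|Q)\big)+\frac{\ln M}N\leq\phi.
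\]
\end{proposition}
\begin{proof}
By the triangle inequality, $F^\theta(\mu)\leq2F(\mu)+2h(\pi,\pi^\theta)$. Hence $\E[F^{\widehat\theta}(\mu)+D^{\widehat\theta}]\leq2N\phi$. Lemma \ref{lem:key} holds for each fixed $\mu$, so it applies with $\pi^{\widehat\theta}$. Add $\widehat\theta$ to the transcript. As the reference law for $(\widehat\theta,Z)$, take a uniform index $\theta$ followed by $J$ independent samples from $\pi^\theta$. This adds $\ln M\leq N\phi$ to the divergence, so \eqref{eq:one} still holds. The rest of the proof is unchanged.
\end{proof}

\section{Results for Numerical Quasi-Identifiers}
\label{sec:cube}
Let $\cQ=[0,1]^d$ with the supremum metric, and let $|\cS|\geq2$. We assume that $P$ has a density $f(q,s)\in[1/\Lambda,\Lambda]$. In this section, constants may depend on $d$ and $\Lambda$. Note that $|\cS|\leq\Lambda$, and that $c_0\leq P(s|q)\leq1-c_0$ with $c_0:=\Lambda^{-3}$. We put $k:=Nr^d$, so that a cube of side $r$ holds $\Theta(k)$ records on average.

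\begin{theorem}
\label{thm:cube}
There is a constant $k_0$ such that, for $k_0\leq k\leq N$,
\begin{align*}
&c\,\frac{\min\{k^2,N\}}{\ln^3k}\leq T^\star(r)\leq C\min\{k^2,N\}&&(d=1),\\
&\ln T^\star(r)=\Theta\big(\min\{k^{2/3},\ln N\}\big)&&(d=2),\\
&\ln T^\star(r)=\Theta\big(\min\{k,\ln N\}\big)&&(d\geq3).
\end{align*}
\end{theorem}

The exponents come from two known results on random matchings. Let $g_1(n):=\sqrt{n\ln n}$, $g_2(n):=(\ln n)^{3/2}$, and $g_d(n):=\ln n$ for $d\geq3$.
\begin{itemize}
\item[(M1)] Draw $n$ i.i.d.\ points from a law on $[0,1]^d$ whose density is bounded above and below by positive constants. With probability $1-O(n^{-2})$, their empirical law can be coupled with that law so that no mass moves farther than $C(g_d(n)/n)^{1/d}$. For $d\geq2$ this is \cite[Thm.~1.1]{gts}, which extends \cite{ls,sy}. For $d=1$ it follows from the Dvoretzky--Kiefer--Wolfowitz inequality.
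\item[(M2)] Give $n$ independent uniform points of a square independent fair signs. The expected maximum, over upper sets in the coordinatewise order, of the sum of the signs in the set is $\Omega(\sqrt n(\ln n)^{3/4})$. By Hall's theorem, this is Shor's lower bound for up-right matching \cite{shor}.
\end{itemize}

In the next two proofs, we cut the cube into congruent subcubes of volume $K/N$, called \emph{blocks}. Consecutive possible values of $K\leq N$ differ by a factor of at most $2^d$, so we may prescribe $K$ up to that factor.

\begin{lemma}
\label{lem:phiup}
If $C\leq K\leq N$ and $k\geq Cg_d(K)$, then $\Phi(r)=O(\ln K/K)$.
\end{lemma}
\begin{proof}
Call a block \emph{good} if, for every $s$, it contains records with value $s$, and the empirical law of their quasi-identifiers can be coupled within $r/2$ with the law of $Q$ given $s$ and the block. By a Chernoff bound, each value occurs at least $K/(2\Lambda)$ times in the block, except with probability $e^{-\Omega(K)}$. After rescaling, the distance in (M1) is then $O((g_d(K)/N)^{1/d})$, which is at most $r/2$. So a block is good with probability $1-O(K^{-2})$.

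Let the \emph{summary} of a block consist of its counts of sensitive values and the indicator that it is good. On a good block, let $\nu$ be the conditional expectation of $\mu$ given the roll and the summary. On other blocks, let $\nu=\mu$. Any two good configurations of a block with the same counts are related by $\sim_r$, so $\nu\sim_r\mu$.

Let $n$ be the number of users in a block. Given the roll, their attributes are independent. By $h\leq\KL$ and superadditivity, the expected contribution of the block to $h(\nu,\pi)$ on the good event is at most the entropy of its summary given the roll. This is at most $|\cS|\,\E\ln(n+1)+\ln2=O(\ln K)$. The other event contributes at most $2\sqrt{\E[n^2]\cdot O(K^{-2})}=O(1)$. Now sum over the $N/K$ blocks.
\end{proof}

For the lower bounds, fix a value $s$, and let $\xi_i:=\mu(i,s)-\pi(i,s)$. Given the roll, these variables are independent, centred, and bounded, with variances bounded below. Comparing second and fourth moments shows that every set $A$ of users determined by the roll satisfies
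\begin{equation}
\label{eq:khin}
\E\Big[\,\Big|\sum_{i\in A}\xi_i\Big|\ \Big|\ \bq\Big]\geq c\sqrt{|A|}.
\end{equation}

\begin{lemma}
\label{lem:philow}
For $k_0\leq k\leq N$, we have $\Phi(r)\geq c/N$ and $\Phi(r)\geq e^{-Ck}$. Moreover, $\Phi(r)\geq c/k^2$ if $d=1$, and $\Phi(r)\geq e^{-Ck^{2/3}}$ if $d=2$.
\end{lemma}
\begin{proof}
The expected number of users within $r$ of $q_i$, including $i$, is $O(k)$. By Jensen's inequality, all of them have value $s$ with probability at least $c_0^{O(k)}$. On this event, row $i$ of any table $\nu\sim_r\mu$ is the point mass at $s$, which costs at least $c_0$. Thus $\Phi(r)\geq e^{-Ck}$.

For a set $A$ of users, let $\partial A$ be the set of users outside $A$ that are within $r$ of a user in $A$. If $\nu\sim_r\mu$, then (T2) gives
\[
G(A):=\sum_{i\in A}\xi_i-|\partial A|\leq\sum_{i\in A}\big(\nu(i,s)-\pi(i,s)\big).
\]
Suppose that every block satisfies
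\begin{equation}
\label{eq:gain}
\E\max_{A}G(A)\geq c\sqrt K,
\end{equation}
where $A$ ranges over the sets of users in the block. Summing over blocks and using \eqref{eq:cs} gives $cN/\sqrt K\leq2N\sqrt{\Phi(r)}$, that is, $\Phi(r)=\Omega(1/K)$. We verify \eqref{eq:gain} for three choices of $K$.

For $K=N$, take the better of $A=[N]$ and $A=\emptyset$, and use \eqref{eq:khin}. This proves $\Phi(r)\geq c/N$. In the remaining cases we may therefore assume that the desired $K$ is at most $N$.

For $d=1$, take the better of the whole block and the empty set. The left side of \eqref{eq:gain} is at least $c\sqrt K-Ck$. So a large constant multiple of $k^2$ is a valid choice of $K$.

For $d=2$, take $\ln K=C_1k^{2/3}+O(1)$ with $C_1$ large. For large $k_0$, we then have $\ln K\leq k\leq K$. Let $A$ range over the sets of users in upper sets of the block. The boundary of an upper set consists of a bounded number of monotone curves. Hence $\partial A$ lies in $O(\sqrt{K/k})$ cells of a fixed grid of mesh $r$. Among the $O(K)$ cells near the block, the expected largest occupancy is $O(k+\ln K)=O(k)$. It follows that $\E\max_A|\partial A|=O(\sqrt{Kk})$.

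Since $P_Q$ has density at least $1/\Lambda$, we can generate the roll by marking each user with probability $K/(\Lambda N)$ and placing marked users uniformly in the block, with the residual law for the others. Give each marked user an independent fair sign $\epsilon_i$, and let it take the value $s$ with probability $P(s|q_i)+c_0\epsilon_i$. This preserves the joint law of the roll and the $\xi_i$. Given the roll, marks, and signs, the mean of $\xi_i$ is $c_0\epsilon_i$ for marked users and $0$ for the others. By Jensen's inequality and (M2), the left side of \eqref{eq:gain} is at least
\[
c\sqrt K(\ln K)^{3/4}-C\sqrt{Kk}.
\]
This exceeds $\sqrt K$ when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
The upper bounds follow from Lemma \ref{lem:philow} and Proposition \ref{prop:lower}. For the lower bounds, apply Lemma \ref{lem:phiup} at radius $r/112$. Take $K$ to be the minimum of $N$ and, respectively, $ck^2/\ln k$, $\exp(ck^{2/3})$, or $\exp(ck)$, with $c$ small. Algorithm \ref{alg:mech}, run at this radius with $\phi=C\ln K/K$, has width $r$. By Theorem \ref{thm:comp} and Lemma \ref{lem:life}, its lifetime is $\Omega(K/\ln^2K)$.
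\end{proof}

\begin{corollary}
Suppose also that $d\geq2$ and that each map $q\mapsto P(s|q)$ is $\Lambda$-Lipschitz. Then the rates in Theorem \ref{thm:cube} are attained by a mechanism that depends on $P$ only through $d$, $\cS$, and $\Lambda$.
\end{corollary}
\begin{proof}
The $\Lambda$-Lipschitz conditional laws with entries at least $c_0$ have an $\varepsilon$-net, in the supremum norm, with $\ln M=O(\varepsilon^{-d})$ \cite{kt}. Its element nearest to $P_{S|Q}$ has squared Hellinger error $O(\varepsilon^2)$. Lemma \ref{lem:phiup} applies to every $P_QP^\theta$, with a larger $\Lambda$. Taking $\varepsilon=N^{-1/(d+2)}$, we may use Proposition \ref{prop:noca} at radius $r/112$ with $\phi=C(\ln K/K+N^{-2/(d+2)})$ and $K$ as above. The extra term changes only the constant in front of $\ln N$.
\end{proof}

We end with a comparison to disjoint classes. Part (a) covers sample-independent partitions such as those of \cite{rt}.

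\begin{proposition}
\label{prop:disjoint}
Let $1\leq k\leq N$, and consider a mechanism of width $r$ whose classes are always disjoint.
\begin{itemize}
\item[(a)] If the classes are independent of the sensitive attributes given the roll, then $T=O(k)$.
\item[(b)] If $P(s|q)=\sqrt2-1$ for some $s$ and all $q$, then $T=O(k^4)$, however the classes depend on the data.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\nu$ be the posterior table, and let $n_i$ be the number of users in the class of user $i$. Then $\E n_i=O(k)$. The adversary knows the members of each class, so $\nu$ reproduces the published counts. By \eqref{eq:cs},
\[
2N\sqrt\lambda\geq\E\|\nu-\pi\|_1\geq\E\sum_{\overline q}\Big|\sum_{i:\,q_i\in\overline q}\xi_i\Big|.
\]
In case (a), condition on the classes and use \eqref{eq:khin}. The right side is at least $c\,\E\sum_in_i^{-1/2}=\Omega(N/\sqrt k)$, by Jensen's inequality. In case (b), note that $n\sqrt2$ is at distance at least $1/(4n)$ from every integer, for $n\geq1$. So the right side is at least $\frac14\E\sum_in_i^{-2}=\Omega(N/k^2)$. Lemma \ref{lem:life} completes the proof.
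\end{proof}

\section{Conclusions}
\label{sec:concl}
For i.i.d.\ records, one transport functional determines how many linkages truthful generalization can survive, up to a logarithmic factor and a constant factor in the width. The mechanism that attains this bound composes, on average over users, under any fixed pattern of shared users. For densities bounded above and below in two or more dimensions, and large datasets, its lifetime is exponential in a power of $k$, while that of a sample-independent partition is at most linear in $k$.

Three questions remain. The logarithm is necessary in Theorem \ref{thm:comp}, but we do not know whether it is necessary in the lifetime bound of Theorem \ref{thm:main}. We have not optimized the factor $112$, which would have to be reduced for practical use. Finally, it would be valuable to characterize the lifetime of the worst-off user, and to do so for correlated records.

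\end{document}
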